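\documentclass[twoside]{siamltex}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{rem}[theorem]{Remark}
\newtheorem{assu}[theorem]{Assumption}

\renewcommand{\O}{\Omega}
\newcommand{\pO}{\partial\Omega}
\newcommand{\GD}{{\Gamma_D}}
\newcommand{\GN}{{\Gamma_N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{Non-uniqueness for the thermistor problem\\ in three spatial dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pagestyle{myheadings}\thispagestyle{plain}
\markboth{}{NON-UNIQUENESS FOR THE THERMISTOR PROBLEM}
\maketitle

\begin{abstract}
We study uniqueness for the time-dependent thermistor problem in three
dimensions. Meinlschmidt, Meyer and Rehberg proved local well-posedness for
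boundary currents in $L^p(0,T;W^{-1,q})$, where $3<q<4$ and $p>4q/(q-3)$,
under an isomorphism assumption on the elliptic operators. Under the same
assumption, in domains with volume-preserving Lipschitz charts, we obtain
local existence and uniqueness of bounded weak solutions for $p>2q/(q-3)$.
This threshold cannot be lowered. In a homogeneous half ball whose uniformly
positive, possibly smooth conductivity drops by a sufficiently large factor
between two fixed temperatures, one nonnegative current, which belongs to these
spaces for all $p<2q/(q-3)$, produces two bounded weak solutions. In the same
body, a time-independent current of finite energy, with an unbounded density
on a cusp-shaped electrode, produces a continuum of solutions: a hot spot can
ignite at any time. Both examples have counterparts with prescribed voltage
and a strongly rising conductivity. Without the isomorphism assumption, no
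finite $p$ ensures uniqueness, even for currents with a fixed bounded spatial
profile.
\end{abstract}

\begin{keywords}
Thermistor problem, non-uniqueness, critical exponent, Lebesgue spine
\end{keywords}

\begin{AMS}
35A02, 35K59, 35M10, 35Q79
\end{AMS}

\section{Introduction}\label{s-intro}

The question of this paper is which currents determine the temperature of a
three-dimensional conductor. The model is the \emph{thermistor problem}
\begin{align}
\partial_t\theta-\dive(\eta(\theta)\kappa\nabla\theta)
 &=\sigma(\theta)\varepsilon\nabla\varphi\cdot\nabla\varphi
 &&\text{in }Q:=\O\times J,\label{e-1}\\
\nu\cdot\eta(\theta)\kappa\nabla\theta+\alpha\theta&=\alpha\theta_l
 &&\text{on }\pO\times J,\\
\theta(0)&=\theta_0&&\text{in }\O,\\[.5em]
-\dive(\sigma(\theta)\varepsilon\nabla\varphi)&=0&&\text{in }Q,\\
\nu\cdot\sigma(\theta)\varepsilon\nabla\varphi&=u
 &&\text{on }\GN\times J,\label{e-5}\\
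\varphi&=0&&\text{on }\GD\times J,\label{e-6}
\end{align}
with $J=(0,T)$. The unknowns are the temperature $\theta$ and the electric
potential $\varphi$. A current of density $u$ enters through $\GN$ and leaves
through the grounded part $\GD$ of the boundary. The thermal and electric
conductivities are $\eta(\theta)\kappa(x)$ and $\sigma(\theta)\varepsilon(x)$.

Meinlschmidt, Meyer and Rehberg~\cite{MMR} base their optimal control theory
for this system on a local existence and uniqueness theorem. It has two main
hypotheses. The elliptic operators must be isomorphisms from $W^{1,q}$ onto
$W^{-1,q}$ for some $q\in(3,4)$, and the current must satisfy
\[
u\in L^p(J;W^{-1,q}_\GD)\quad\text{with}\quad p>2r^*(q),\qquad
r^*(q):=\frac{2q}{q-3}.
\]
They explain why their method needs these hypotheses. We determine how far
the equation itself needs them. Our results concern weak solutions of finite
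energy and bounded temperature.
\begin{itemize}
\item \emph{The threshold for $p$ is $r^*(q)$.} Under the isomorphism
hypothesis and a mild condition on the boundary charts, there is a unique local
solution if $p>r^*(q)$ (Theorem~\ref{t-unique}). On the other hand, let $\O$
be a homogeneous half ball, and let $\sigma$ drop by a sufficiently large
factor between the temperatures $1$ and $2$. Then a nonnegative current
through a contact of radius $\sqrt t$ has two solutions, although it lies in
$L^p(J;W^{-1,q}_\GD)$ for all $q\in(3,4)$ and all $p<r^*(q)$
(Theorem~\ref{t-spot}). The control-to-state operator of~\cite{MMR} has no
continuous extension to these spaces (Corollary~\ref{c-extension}).
\item \emph{Uniqueness can fail for direct current.} In the same body there is
a time-independent current $0\le u\in L^1(\GN)\cap W^{-1,2}_\GD$ with a
continuum of solutions (Theorem~\ref{t-spine}). One solution stays cold, and
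for every $t_0$ another one leaves it at time $t_0$. Temperature and potential
are bounded, but the current density is not.
\item \emph{The isomorphism hypothesis cannot be dropped.} For every
$p<\infty$ there are a smooth, uniformly positive $\sigma$, a bounded,
uniformly positive scalar $\varepsilon$, and a current $I(t)u_0(x)$ with
$I\in L^p(J)$ and $u_0\in L^\infty(\GN)$, for which there are two solutions
(Theorem~\ref{t-rough}).
\end{itemize}
The first two examples have versions with prescribed voltage and a rising
conductivity (Theorem~\ref{t-voltage}). We do not decide the endpoint
$p=r^*(q)$, and we do not determine how large the variation of $\sigma$ has
to be.

The mechanism is the same for all three currents. A hot region has a high
resistance, so a given current heats it more strongly than a cold one. It can
therefore ignite a larger neighboring region. The geometry allows infinitely
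many such steps in an arbitrarily short time, so that no first step is needed.
To make this rigorous we find disjoint closed convex sets which are invariant
under the usual fixed point map.

We now compare with earlier work. For prescribed voltage and
$\eta=\kappa=\varepsilon=1$, weak solutions exist, and they are unique if
$\nabla\varphi\in L^{r^*(q)}(J;L^q)$ for some $q>3$. This goes back to
Antontsev and Chipot~\cite{AC}; see~\cite[Thm.~2.3]{JMP} for this formulation
with mixed boundary conditions. Thus the exponent $r^*(q)$ is known from a
sufficient condition on the solution. Our examples show that it cannot be
lowered, and that $L^{r^*(q)}$ cannot be replaced by the weak Lebesgue space
with the same exponent. For more regular data, Yuan and Liu~\cite{YL} proved
existence and uniqueness of H\"older continuous solutions, and Li and
Yang~\cite{LY} obtained global well-posedness for degenerate conductivities.
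From these papers we take the idea of bounding the Joule heat through the
De~Giorgi--Nash theorem.

It is well known that a thermistor in a circuit can have several
\emph{stationary} states, see~\cite{Cim} and its references. We know of no
earlier example of non-uniqueness for the initial value problem with a
Lipschitz conductivity. The use of the parabolic scaling to produce a second
solution is familiar from the work of Haraux and Weissler~\cite{HW} on
semilinear heat equations. The electrode in Theorem~\ref{t-spine} is a flat
version of Lebesgue's spine, the classical example of a bounded, discontinuous
Newtonian potential~\cite{Kel}.

Section~\ref{s-not} fixes the assumptions and the notion of solution, and
\S\ref{s-unique} contains the uniqueness theorem. The examples in a
homogeneous conductor are constructed in \S\ref{s-hom}, and the example with a
rough coefficient in \S\ref{s-rough}. A potential estimate for the spine is
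proved in the appendix.

\section{Notations and general assumptions}\label{s-not}

Function spaces are taken over $\O$ unless another set is named, and $\omega$
is the boundary measure. For closed $\Xi\subset\pO$, the space $W^{1,q}_\Xi$
is the closure in $W^{1,q}$ of the smooth functions which vanish near $\Xi$,
and $W^{-1,q}_\Xi$ is the dual of $W^{1,q'}_\Xi$. We write
$B_s(x)=\{y\in\O:|x-y|<s\}$. The letters $c$ and $C$ denote positive constants
which may change from line to line. Statements of~\cite{MMR} are numbered as
in the arXiv version.

\subsection{Assumptions on the data}

The following is assumed throughout.

\begin{assu}\label{a-general}
{\rm(i)} $\O\subset\R^3$ is a bounded domain whose boundary can be flattened
locally by volume-preserving bi-Lipschitz maps. The set $\GD\subset\pO$ is
closed and nonempty, $\GN=\pO\setminus\GD$, and $\O\cup\GD$ is regular in the
sense of Gr\"oger, see~\cite[Def.~2.4]{MMR}.

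{\rm(ii)} $\sigma,\eta:\R\to(0,\infty)$ are bounded and locally Lipschitz. The
matrix functions $\varepsilon,\kappa$ are measurable, bounded, symmetric and
uniformly elliptic.

{\rm(iii)} $0\le\alpha\in L^\infty(\pO)$, $\int_{\pO}\alpha\dd\omega>0$,
$\theta_l\in L^\infty(\pO\times J)$ and $\theta_0\in C(\overline\O)$.
\end{assu}

The condition on the charts holds if $\O$ lies locally below a Lipschitz
graph. The next assumption is~\cite[Assumption~3.4]{MMR}. It is in force only
where we say so.

\begin{assu}\label{a-iso}
For some $q\in(3,4)$, both
$-\nabla\cdot\varepsilon\nabla:W^{1,q}_\GD\to W^{-1,q}_\GD$ and
$-\nabla\cdot\kappa\nabla+1:W^{1,q}\to W^{-1,q}_\emptyset$ are isomorphisms.
\end{assu}

\subsection{Weak and strong solutions}

Let $\WW$ be the space of all
\[
w\in L^\infty(Q)\cap C(\overline J;L^2)\cap L^2(J;W^{1,2})
\quad\text{with}\quad
\partial_tw\in L^2(J;W^{-1,2}_\emptyset)+L^1(Q).
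\]
For $w=(w_1,w_2)\in\WW^2$ and $\Phi\in C^2(\R^2)$ one has the chain rule
\begin{equation}\label{e-chain}
\int_\O\Phi(w(t))-\int_\O\Phi(w(0))
=\sum_{i=1}^2\int_0^t\langle\partial_tw_i,\partial_i\Phi(w)\rangle .
\end{equation}
It follows by mollification in time, since the mollified functions converge
in $L^2(J;W^{1,2})$ and, along a subsequence, boundedly almost everywhere.

\begin{definition}\label{d-weak}
Let $u\in L^2(J;W^{-1,2}_\GD)$. A \emph{bounded weak solution}
of~\eqref{e-1}--\eqref{e-6} is a pair
$(\theta,\varphi)\in\WW\times L^2(J;W^{1,2}_\GD)$ with $\theta(0)=\theta_0$
such that, for almost every $t$,
\begin{align}
\langle\partial_t\theta,\xi\rangle
+\int_\O\eta(\theta)\kappa\nabla\theta\cdot\nabla\xi
+\int_{\pO}\alpha(\theta-\theta_l)\xi&=\int_\O H\xi
&&\forall\,\xi\in W^{1,2}\cap L^\infty,\label{e-heat}\\
\int_\O\sigma(\theta)\varepsilon\nabla\varphi\cdot\nabla\xi
&=\langle u,\xi\rangle&&\forall\,\xi\in W^{1,2}_\GD.\label{e-pot}
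\end{align}
Here $H=\sigma(\theta)\varepsilon\nabla\varphi\cdot\nabla\varphi$ is the Joule
heat.
\end{definition}

If $\theta$ is any measurable function with $\inf\sigma(\theta)>0$,
then~\eqref{e-pot} determines $\varphi$, and we denote the corresponding Joule
heat by $H[\theta]\in L^1(Q)$.

We call a solution \emph{strong} if, for some $r>r^*(q)$,
\[
\theta\in W^{1,r}(J;W^{-1,q}_\emptyset)\cap L^r(J;W^{1,q}),\qquad
\varphi\in L^{2r}(J;W^{1,q}_\GD).
\]
These are the solutions considered in~\cite{MMR}, and their temperature is
continuous on $\overline Q$. By~\cite[Thm.~3.13]{MMR} there is a unique local
strong solution if Assumption~\ref{a-iso} holds,
$u\in L^{2r}(J;W^{-1,q}_\GD)$ and
$\theta_0\in(W^{1,q},W^{-1,q}_\emptyset)_{1/r,r}$. If it exists on all of $J$,
then $u$ is called a \emph{global control}, and the control-to-state operator
is defined by $\mathcal S(u)=\theta$.

\section{Uniqueness above the critical exponent}\label{s-unique}

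For $u\in L^2(J;W^{-1,q}_\GD)$, extended by zero to negative times, put
\[
k_u(h):=\sup_{t\in J}\int_{t-h}^t(t-s)^{-3/q}\,
\|u(s)\|_{W^{-1,q}_\GD}^2\dd s .
\]

\begin{theorem}\label{t-unique}
{\rm(i)} Let $u\in L^2(J;W^{-1,2}_\GD)$. If there is a bounded weak solution
with $\theta\in C(\overline Q)$, then it is the only bounded weak solution.

{\rm(ii)} Suppose that Assumption~\ref{a-iso} holds, that
$u\in L^2(J;W^{-1,q}_\GD)$, and that $k_u(h)\to0$ as $h\to0$. Then there is
exactly one bounded weak solution on some interval $(0,T_\bullet)$, and its
temperature is continuous on $\overline\O\times[0,T_\bullet]$.
\end{theorem}

By H\"older's inequality, (ii) applies to every $u\in L^p(J;W^{-1,q}_\GD)$
with $p>r^*(q)$. For the current in Theorem~\ref{t-spot} below, $k_u$ is
bounded and uniqueness fails.

\subsection{Continuous solutions are unique: the proof of (i)}

We absorb the quadratic gradient terms by means of a test function built from
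a small oscillation. This device is standard for equations with quadratic
growth, cf.~\cite{LSU}.

Let $(\theta_i,\varphi_i)$, $i=1,2$, be bounded weak solutions with
$\theta_1\in C(\overline Q)$. Put $z=\theta_2-\theta_1$,
$A_i=\eta(\theta_i)\kappa$ and $H_i=H[\theta_i]$. On a compact interval
containing the values of both temperatures, $\sigma$ and $\eta$ are Lipschitz
and bounded away from zero. Testing the difference of the
equations~\eqref{e-pot} with $\phi=\varphi_2-\varphi_1$ gives
$\int_\O|\nabla\phi|^2\le C\int_\O H_1z^2$. Moreover,
\[
|H_2-H_1|\le C\bigl(|z||\nabla\varphi_1|^2+|\nabla\varphi_1||\nabla\phi|
+|\nabla\phi|^2\bigr).
\]
Since $z$ is bounded, it follows that
\begin{equation}\label{e-Hdiff}
\int_\O|H_2-H_1||z|\le C\int_\O H_1z^2 .
\end{equation}
Fix $t\in J$, write $\iint$ for the integral over $\O\times(0,t)$, and set
\[
X=\|z(t)\|_{L^2}^2+\iint|\nabla z|^2,\qquad
Y_1=\iint H_1z^2,\qquad Y_2=\iint|\nabla\theta_1|^2z^2 .
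\]
Testing the difference of the equations~\eqref{e-heat} with $z$ and
using~\eqref{e-Hdiff}, we find
\begin{equation}\label{e-X}
X\le C(Y_1+Y_2).
\end{equation}

Let $\delta\in(0,1)$. Choose $m\in C^\infty(\R^4)$ such that $w=\theta_1-m$
satisfies $|w|\le\delta$ on $Q$. Put $G=2w-w^2/(2\delta)$ and $g=2-w/\delta$.
Then $|G|\le3\delta$, $1\le g\le3$ and $\nabla G=g\nabla w$.
By~\eqref{e-chain},
\begin{equation}\label{e-Gz}
\int_\O(Gz^2)(t)=\int_0^t\langle\partial_tw,gz^2\rangle
+2\int_0^t\langle\partial_tz,Gz\rangle .
\end{equation}
In what follows, only the constants $C_\delta$ depend on $\delta$ and $m$. The
equation for $\theta_1$ shows that the first term on the right equals
\begin{multline*}
\iint\Bigl((H_1-\partial_tm)gz^2
+\frac{z^2}\delta A_1\nabla\theta_1\cdot\nabla w
-2gzA_1\nabla\theta_1\cdot\nabla z\Bigr)\\
-\int_0^t\!\int_{\pO}\alpha(\theta_1-\theta_l)gz^2 .
\end{multline*}
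By Young's inequality and the trace inequality
$\int_{\pO}z^2\le\delta\|\nabla z\|_{L^2}^2+C_\delta\|z\|_{L^2}^2$, this is at
least
\[
Y_1+\frac{c_0}\delta Y_2-C\delta X-C_\delta\iint z^2
\]
with some $c_0>0$. The equation for $z$ and~\eqref{e-Hdiff} bound the modulus
of the second term by
\begin{multline*}
C\iint\bigl(|\nabla z|+|z||\nabla\theta_1|\bigr)
\bigl(\delta|\nabla z|+|z||\nabla w|\bigr)
+C\delta\int_0^t\!\int_{\pO}z^2+C\delta Y_1\\
\le C\delta Y_1+\Bigl(\frac{c_0}{2\delta}+C\Bigr)Y_2+C\delta X
+C_\delta\iint z^2 .
\end{multline*}
The left side of~\eqref{e-Gz} is at most $3\delta X$. For small $\delta$ we
conclude that
\[
Y_1+Y_2\le C\delta X+C_\delta\iint z^2 .
\]
We insert this in~\eqref{e-X} and fix $\delta$ so small that the term
containing $X$ is absorbed. Then $\|z(t)\|_{L^2}^2\le C\iint z^2$ for all $t$,
and $z=0$ by Gronwall's lemma.\hfill$\square$

\subsection{Local existence: the proof of (ii)}

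Consider the linear problem
\begin{equation}\label{e-linear}
\partial_tw-\dive(A\nabla w)=f,\qquad
\nu\cdot A\nabla w+\alpha w=\alpha\theta_l,\qquad w(0)=w_0,
\end{equation}
where $A(x,t)$ is measurable, symmetric, bounded and uniformly elliptic. We
use two known facts. In both, the constants depend on $A$ only through its
ellipticity bounds.
\begin{itemize}
\item[(a)] The evolution operators $U(t,s)$ of the homogeneous problem are
contractions on $L^\infty$, and
$\|U(t,s)\|_{L^{q/2}\to L^\infty}\le C(t-s)^{-3/q}$, see~\cite{Dan}.
\item[(b)] If $w_0$ is Lipschitz and $f\in L^\infty(J;L^{q/2})$, then $w$ is
bounded in a fixed H\"older space on $\overline Q$ in terms of the norms of
the data.
\end{itemize}
The estimate (b) is proved in~\cite{MR} for $w_0=0$, $\alpha=0$ and
$f\in L^\infty(J;W^{-1,q}_\emptyset)$. Our case reduces to this one. Indeed,
$w$ is bounded by (a) and the maximum principle, so after subtracting $w_0$ we
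can move $\dive(A\nabla w_0)$ and the Robin term to the right-hand side.

By~\cite[Lem.~3.7]{MMR}, the isomorphism property in Assumption~\ref{a-iso}
persists if $\varepsilon$ is multiplied by a positive function in
$C(\overline\O)$. We apply this to $\sigma(\theta_0)$. A Neumann series then
gives $\delta>0$ such that, for all $\zeta$ in
\[
\CC=\{\zeta\in C(\overline Q):|\zeta(x,t)-\theta_0(x)|\le\delta
\text{ on }\overline Q\},
\]
the operators $-\nabla\cdot\sigma(\zeta(t))\varepsilon\nabla$ have uniformly
bounded inverses from $W^{-1,q}_\GD$ to $W^{1,q}_\GD$. Hence
$\|H[\zeta](t)\|_{L^{q/2}}\le Cg(t)$, where
$g(t)=\|u(t)\|^2_{W^{-1,q}_\GD}$.

For $\zeta\in\CC$ let $w_n$ solve~\eqref{e-linear} with
$A=\eta(\zeta)\kappa$, with $f=H[\zeta]1_{\{g\le n\}}$, and with a fixed
Lipschitz initial value at uniform distance at most $1/n$ from $\theta_0$. By
(a), for $n'\ge n$ and every $h>0$,
\[
\|w_{n'}-w_n\|_{L^\infty(Q)}\le\frac2n+Ck_u(h)+Ch^{-3/q}\int_{\{g>n\}}g\dd t .
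\]
Thus $w_n$ converges uniformly on $Q$, and uniformly in $\zeta$, to a function
$w_\zeta$. By (b), the functions $w_\zeta$ have a common modulus of
continuity. Testing with $w_n$ gives a uniform bound in $L^2(J;W^{1,2})$.
Therefore $w_\zeta$ is the solution in $\WW$ of~\eqref{e-linear} with
$f=H[\zeta]$ and $w_0=\theta_0$. This solution is unique by the energy
estimate.

Consequently, for small $T_\bullet$ the map
$\zeta\mapsto w_\zeta(x,\min\{t,T_\bullet\})$ sends $\CC$ into a compact subset
of $\CC$. It is continuous: if $\zeta_n\to\zeta$ in $\CC$, then
$H[\zeta_n]\to H[\zeta]$ in $L^1(Q)$, so every accumulation point of
$(w_{\zeta_n})$ solves the problem for $w_\zeta$. Schauder's theorem gives a
fixed point, which is a continuous solution on $(0,T_\bullet)$. It is unique
by (i).\hfill$\square$

\section{Non-uniqueness in a homogeneous conductor}\label{s-hom}

For the rest of the paper, $\O=\{|x|<1,\ x_3>0\}$. Its boundary consists of an
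open disc $D$, an open hemisphere $S$, and their common edge. We take $T\le1$
and
\begin{equation}\label{e-data}
\eta=1,\quad\kappa=1,\quad\theta_0=\theta_l=0,\quad
\alpha=0\text{ on }D,\quad\alpha=1\text{ on }S .
\end{equation}
Scalars are identified with multiples of the unit matrix.

\begin{definition}\label{d-switch}
Let $K\ge2$. A \emph{$K$-switch} is a Lipschitz function $\sigma:\R\to(0,1]$
with $\inf\sigma>0$ such that $\sigma\ge\frac12$ on $[0,1]$ and
$\sigma\le1/K$ on $[2,\infty)$.
\end{definition}

For every $K$, this class contains strictly decreasing, real analytic
functions.

In the next three statements, $\varepsilon=1$, $\GD=\overline S$ and $\GN=D$.
Assumption~\ref{a-general} is then satisfied. So is Assumption~\ref{a-iso},
for every $q\in(3,4)$, because even reflection leads to the Dirichlet and
Neumann Laplacians on a ball. Fix $U\in C^\infty(\R^3)$ with $0\le U\le1$,
$U=1$ for $|x|\le\frac12$ and $U=0$ for $|x|\ge1$.

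\begin{theorem}[Growing contact]\label{t-spot}
There are $b>0$ and $K_0$ with the following property. Let $\sigma$ be a
$K$-switch with $K\ge K_0$, let $T=1/16$, and let
\[
u(x,t)=b\,t^{-1/2}\,U(x/\sqrt t).
\]
Then there are two bounded weak solutions $(\theta^\pm,\varphi^\pm)$ with
bounded potentials such that
\[
0\le\theta^-\le1\ \text{ in }Q,\qquad
\theta^+\ge2\ \text{ in }Z:=\{(x,t)\in Q:|x|<2\sqrt t\}.
\]
For every $q\in(3,4)$, both are strong solutions on each interval $(t_0,T)$
with $t_0>0$, and
\begin{equation}\label{e-weakL}
\|u(t)\|_{W^{-1,q}_\GD}+\|\nabla\varphi^\pm(t)\|_{L^q}\le C\,t^{-1/r^*(q)} .
\end{equation}
In particular, $u\in L^p(J;W^{-1,q}_\GD)$ for all $p<r^*(q)$.
\end{theorem}

By Theorem~\ref{t-unique}(i), this current has no continuous solution, and
hence no strong solution, on any interval $(0,T_\bullet)$. Note also that one
solution satisfies the state constraint $\theta\le\frac32$, while the other
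violates it. Approximation of the current does not select one of them.

\begin{corollary}\label{c-extension}
In the setting of Theorem~\ref{t-spot} there are nonnegative global controls
$u_n^\pm\in L^\infty(\GN\times J)$ such that $u_n^\pm\to u$ in
$L^p(J;W^{-1,q}_\GD)$ for all $q\in(3,4)$ and $p<r^*(q)$, but
\[
\liminf_{n\to\infty}\|\mathcal S(u_n^+)-\mathcal S(u_n^-)\|_{L^1(Q)}>0 .
\]
\end{corollary}

\begin{theorem}[Direct current]\label{t-spine}
There are $b,s_0>0$ and $K_0$ with the following property. Let $\sigma$ be a
$K$-switch with $K\ge K_0$, let $T=1$, and let $u$ be the time-independent
current
\[
u(x)=\begin{cases}
b\,x_1e^{1/x_1}&\text{if }0<x_1<s_0\text{ and }|x_2|<e^{-1/x_1},\\
0&\text{elsewhere on }D.
\end{cases}
\]
Then $u\in L^1(\GN)\cap W^{-1,2}_\GD$, and there is a bounded weak solution
with $0\le\theta^-\le1$. For every $t_0\in[0,1)$ there is a further bounded
weak solution whose temperature equals $\theta^-$ for $t\le t_0$ and is at
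least $2$ almost everywhere in
\[
Z_{t_0}=\bigl\{(x,t)\in Q:\ 0<x_1<s_0,\ |(x_2,x_3)|<e^{-1/(4x_1)},\
t>t_0+x_1^2\bigr\}.
\]
These solutions are pairwise distinct, and their potentials are bounded.
\end{theorem}

The proofs of both theorems have three steps.
\begin{itemize}
\item We write the problem as a fixed point equation $\theta=\TT\theta$ in
$L^1(Q)$.
\item We show $\TT\theta\le Cb^2$, where $C$ depends only on the bounds of
$\sigma(\theta)$. For small $b$, independent of $K$, the set
$\{0\le\theta\le1\}$ is then invariant.
\item We show that $\theta\ge2$ on the prescribed hot set implies
$\TT\theta\ge cKb^2$ there. For large $K$ this gives a second invariant set.
\end{itemize}

\subsection{Prerequisites: Heat potentials and local energy}\label{s-pre}

In Lemmas~\ref{l-fixed} and~\ref{l-energy} we allow $\GD$ to be any of the
sets $\overline S$, $\overline D$ and $\pO$, and $\varepsilon$ to be any
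bounded, uniformly positive scalar function. We assume $\inf\sigma>0$.

Let $P(\tau,x,y)$ be the heat kernel for the thermal boundary conditions
in~\eqref{e-data}. It is obtained by even reflection from the Robin heat
kernel of the unit ball, which dominates the Dirichlet kernel. It is therefore
nonnegative and continuous for $\tau>0$, and for $\tau\le1$ it satisfies the
classical bounds~\cite{Aro,EI}
\begin{align}
P+\sqrt\tau\,|\nabla_xP|&\le C\tau^{-3/2}e^{-c|x-y|^2/\tau},\label{e-upper}\\
P&\ge c\,\tau^{-3/2}e^{-C|x-y|^2/\tau}
\qquad\text{if }|x|,|y|\le\tfrac12 .\label{e-lower}
\end{align}
For $f,\theta\in L^1(Q)$ define
\[
\PP f(x,t)=\int_0^t\!\int_\O P(\tau,x,y)f(y,t-\tau)\dd y\dd\tau,\qquad
\TT\theta=\PP H[\theta].
\]

\begin{lemma}\label{l-fixed}
Let $\CC\subset L^1(Q)$ be nonempty, closed and convex, and suppose that
$\TT(\CC)\subset\CC\cap L^\infty(Q)$. Then $\TT$ has a fixed point in $\CC$,
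and it is the temperature of a bounded weak solution.
\end{lemma}

\begin{proof}
Let $\theta_n\to\theta$ in $L^1(Q)$. By~\eqref{e-pot} and dominated
convergence, the potentials satisfy
\[
\|\nabla(\varphi_n-\varphi)\|_{L^2(Q)}
\le C\|(\sigma(\theta_n)-\sigma(\theta))\nabla\varphi\|_{L^2(Q)}\to0 .
\]
Thus $H:L^1(Q)\to L^1(Q)$ is continuous. Its range is bounded. If we cut off
$P$ continuously in the range $\tau<h$, then $\PP$ changes by at most $Ch$ in
the operator norm on $L^1(Q)$, and the new kernel is continuous on
$\overline Q\times\overline Q$. Hence $\PP$ is compact, and Schauder's theorem
gives a fixed point $\theta\in\CC$. It is bounded by hypothesis.

Put $H=H[\theta]$ and $w_n=\PP\min\{H,n\}$. These are weak solutions of the
heat equation with bounded sources, and $0\le w_n\le\theta$. The energy
identity gives
$\|\nabla w_n\|^2_{L^2(Q)}\le\|\theta\|_{L^\infty(Q)}\|H\|_{L^1(Q)}$. Moreover
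$w_n\to\theta$ in $C(\overline J;L^1)$, hence in $C(\overline J;L^2)$. In the
limit we obtain $\theta\in\WW$, $\theta(0)=0$ and~\eqref{e-heat}.
\end{proof}

\begin{lemma}\label{l-energy}
Let $0<a_0\le a(x)\le a_1$ and $F\in L^2(\O;\R^3)$, and let
$w\in W^{1,2}_\GD$ satisfy
$\int_\O a\nabla w\cdot\nabla\xi=\int_\O F\cdot\nabla\xi$ for all
$\xi\in W^{1,2}_\GD$. There are $\gamma\in(0,1)$ and $C$, depending only on
$a_0$ and $a_1$, such that for all $x\in\overline\O$ and $s>0$
\begin{equation}\label{e-energy}
\int_{B_s(x)}|\nabla w|^2
\le C\int_\O|F(y)|^2\Bigl(1+\frac{|x-y|}s\Bigr)^{-1-\gamma}\dd y .
\end{equation}
The estimate remains true for every smaller $\gamma$.
\end{lemma}

\begin{proof}
Even or odd reflection in $D$ gives a pure Dirichlet or Neumann problem in the
unit ball. If $F=0$ in $B_R(x)$, the De~Giorgi--Nash theorem up to the boundary
and Caccioppoli's inequality therefore give
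\[
\int_{B_s(x)}|\nabla w|^2\le C(s/R)^{1+2\gamma}\int_{B_R(x)}|\nabla w|^2
\qquad(s\le R).
\]
See~\cite[Ch.~8]{GT}; a Neumann boundary is treated by flattening and
reflection. For general $F$, let $F_0$ be its restriction to $B_{2s}(x)$, and
let $F_k$, $k\ge1$, be its restriction to
$B_{2^{k+1}s}(x)\setminus B_{2^ks}(x)$. The corresponding solutions satisfy
\[
\|\nabla w_k\|_{L^2(B_s(x))}\le C2^{-k(1/2+\gamma)}\|F_k\|_{L^2}.
\]
We sum over $k$. By the Cauchy--Schwarz inequality, the left side
of~\eqref{e-energy} is at most $C\sum_k2^{-k(1+\gamma)}\|F_k\|_{L^2}^2$.
\end{proof}

\begin{lemma}\label{l-potential}
Let $0\le f\in L^1(Q)$ and $\gamma\in(0,1)$. In {\rm(i)} and {\rm(ii)} the
hypothesis is required for all $x\in\overline\O$, $s>0$ and almost all $t$.

{\rm(i)} Suppose that
\[
\int_{B_s(x)}f(y,t)\dd y\le As\bigl((s/\sqrt t)^\gamma+s/\sqrt t\bigr).
\]
Then $\PP f\le C_\gamma A$, the function $\PP f$ is continuous on
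$\overline\O\times(0,T]$, and
\begin{equation}\label{e-modulus}
|\PP f(x,t)-\PP f(\tilde x,t)|
\le C_\gamma A\Bigl(h^{\gamma/2}+\frac{|x-\tilde x|}{\sqrt{ht}}\Bigr)
\qquad(0<h<\tfrac12).
\end{equation}

{\rm(ii)} Suppose that, with a time-independent function $g\ge0$,
\[
\int_{B_s(x)}f(y,t)\dd y\le\int_\O g(y)(1+|x-y|/s)^{-1-\gamma}\dd y .
\]
Then $\PP f(x,t)\le C_\gamma\int_\O g(y)|x-y|^{-1}\dd y$.

{\rm(iii)} Let $L\sqrt t\le\frac12$, and suppose that
$\int_{B_{L\sqrt{t'}}(0)}f(y,t')\dd y\ge A\sqrt{t'}$ for almost all
$t'\in(t/4,t/2)$. Then $\PP f(x,t)\ge c_LA$ for $|x|<L\sqrt t$.
\end{lemma}

\begin{proof}
By~\eqref{e-upper},
\begin{multline}\label{e-dyadic}
\int_\O\bigl(P+\sqrt\tau\,|\nabla_xP|\bigr)f(y,t-\tau)\dd y\\
\le C\tau^{-3/2}\sum_{k\ge0}e^{-c4^k}\int_{B_{2^k\sqrt\tau}(x)}f(y,t-\tau)\dd y .
\end{multline}

(i) The right side is at most
\[
\frac{CA}\tau\Bigl(\Bigl(\frac\tau{t-\tau}\Bigr)^{\gamma/2}
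+\Bigl(\frac\tau{t-\tau}\Bigr)^{1/2}\Bigr).
\]
The integral of this expression over $0<\tau<t$ is $C_\gamma A$, and the range
$\tau<ht$ contributes at most $C_\gamma Ah^{\gamma/2}$. The contribution of
the range $\tau>ht$ to $\PP f$ has a spatial gradient bounded by
$C_\gamma A/\sqrt{ht}$. This proves the bound and~\eqref{e-modulus}. It also
shows that, for $t>0$, $\PP f$ is the locally uniform limit of the continuous
functions obtained by cutting off the kernel near $\tau=0$.

(ii) Now the right side of~\eqref{e-dyadic} is at most
\[
C\tau^{-3/2}\int_\O g(y)(1+|x-y|/\sqrt\tau)^{-1-\gamma}\dd y,
\]
and $\int_0^\infty\tau^{-3/2}(1+d/\sqrt\tau)^{-1-\gamma}\dd\tau=C_\gamma/d$.

(iii) By~\eqref{e-lower}, $P(t-t',x,y)\ge c_Lt^{-3/2}$ for all the points and
times involved. Integrate over $y$ and $t'$.
\end{proof}

We return to $\varepsilon=1$ and $\GD=\overline S$. Let $0\le u\in L^1(D)$ be
supported in $\{|x|\le\frac12\}$, and suppose that
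\begin{equation}\label{e-V}
V(x)=\frac1{2\pi}\int_D\frac{u(y)}{|x-y|}\dd\omega(y)
\end{equation}
is bounded on $\R^3$. Then the measure $u\omega$ has finite energy, so
$\nabla V\in L^2(\R^3)$. Since $V$ is even in $x_3$ and
$-\Delta V=2u\omega$, we have
\begin{equation}\label{e-uF}
\int_Du\xi\dd\omega=\int_\O\nabla V\cdot\nabla\xi
\end{equation}
for Lipschitz functions $\xi$ which vanish on $\GD$. Thus
$u\in W^{-1,2}_\GD$, and Lemma~\ref{l-energy} applies to $\varphi$ with
$a=\sigma(\theta)$ and $F=\nabla V$.

After even reflection, $\varphi$ is the Green potential of $2u\omega$ for a
uniformly elliptic operator in the ball. Its Green function is bounded by
$C|x-y|^{-1}$, see~\cite{LSW}. Hence
\begin{equation}\label{e-phibound}
0\le\varphi\le CV,
\end{equation}
where $C$ depends only on the bounds of $\sigma$. Finally,~\eqref{e-pot} and
the Cauchy--Schwarz inequality give a local form of Thomson's principle:
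\begin{equation}\label{e-thomson}
\Bigl(\int_Du\xi\dd\omega\Bigr)^2
\le\int_{\{\xi\ne0\}}H[\theta]\ \int_\O\sigma(\theta)|\nabla\xi|^2 .
\end{equation}

\subsection{The growing contact: the proof of Theorem~\ref{t-spot}}
\label{s-spot}

\emph{Upper bound.} For this current, the function~\eqref{e-V} has the form
$bV_1(x/\sqrt t)$. Here $V_1$ is the single layer potential of a smooth
density with compact support. It is bounded, and
$|\nabla V_1(x)|\le C(1+|x|)^{-2}$. So the potentials are bounded
by~\eqref{e-phibound}, and $F=\nabla V$ satisfies
\begin{equation}\label{e-F}
|F(x,t)|\le Cb\,t^{-1/2}(1+|x|/\sqrt t)^{-2}.
\end{equation}
Lemma~\ref{l-energy} and scaling give, for every $\theta\in L^1(Q)$,
\[
\int_{B_s(x)}H[\theta](y,t)\dd y
\le Cs^{1+\gamma}\int_\O\frac{|F(y,t)|^2}{|x-y|^{1+\gamma}}\dd y
\le Cb^2s\,(s/\sqrt t)^\gamma .
\]
By Lemma~\ref{l-potential}(i), $\TT\theta\le Cb^2$, where $C$ depends only on a
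lower bound for $\sigma(\theta)$.

\emph{The cold solution.} If $0\le\theta\le1$, then
$\frac12\le\sigma(\theta)\le1$, and this $C$ is an absolute constant. Fix $b$
with $Cb^2\le1$. Lemma~\ref{l-fixed}, applied to $\{0\le\theta\le1\}$, gives
$\theta^-$.

\emph{The hot solution.} Let $\theta\ge2$ on $Z$. At time $t$,
use~\eqref{e-thomson} with $\xi(x)=U(x/(2\sqrt t))$. We have
$\int_Du\xi\ge cb\sqrt t$ and
$\int_\O\sigma(\theta)|\nabla\xi|^2\le C\sqrt t/K$. Therefore
\begin{equation}\label{e-hot}
\int_{B_{2\sqrt t}(0)}H[\theta](y,t)\dd y\ge cKb^2\sqrt t .
\end{equation}
By Lemma~\ref{l-potential}(iii), $\TT\theta\ge cKb^2$ on $Z$, with an absolute
constant $c$. Fix $K_0\ge2$ with $cK_0b^2\ge2$. Lemma~\ref{l-fixed}, applied to
$\{\theta\ge2\text{ on }Z\}$, gives $\theta^+$.

\emph{Regularity.} Let $(\theta,\varphi)$ be either solution.
By~\eqref{e-modulus}, the functions $x\mapsto\sigma(\theta(\sqrt t\,x,t))$
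have a modulus of continuity which does not depend on $t$. After reflection,
the local $W^{1,q}$ estimate for the Dirichlet problem with continuous
coefficients (see e.g.~\cite{AQ}) thus gives
\[
\|\nabla\varphi\|_{L^q(B_{\sqrt t}(x))}
\le C\|F\|_{L^q(B_{2\sqrt t}(x))}
+Ct^{\frac3{2q}-\frac34}\|\nabla\varphi\|_{L^2(B_{2\sqrt t}(x))},
\]
with $C$ independent of $x$ and $t$. We sum the $q$-th powers over a cover of
$\O$ with bounded overlap. Using $\ell^2\subset\ell^q$,
$\|\nabla\varphi\|_{L^2}\le C\|F\|_{L^2}$ and~\eqref{e-F}, we obtain
\[
\|\nabla\varphi\|_{L^q}\le C\|F\|_{L^q}+Ct^{\frac3{2q}-\frac34}\|F\|_{L^2}
\le Ct^{\frac3{2q}-\frac12}=Ct^{-1/r^*(q)}.
\]
Since $\|u\|_{W^{-1,q}_\GD}\le C\|F\|_{L^q}$ by~\eqref{e-uF}, this
proves~\eqref{e-weakL}.

Let $\chi(t)$ be smooth and zero near $t=0$. Then $\chi\theta$ solves the
linear heat equation with zero initial value and with the source
$\chi H+\chi'\theta$. This source lies in $L^\infty(J;L^{q/2})$, hence in
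$L^\infty(J;W^{-1,q}_\emptyset)$. The Robin Laplacian has maximal parabolic
regularity on $W^{-1,q}_\emptyset$ with domain $W^{1,q}$,
see~\cite[Cor.~3.20]{MMR}. So the solution is strong on $(t_0,T)$ for every
$t_0>0$.\hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{c-extension}.}
Let $t_n\downarrow0$, and put
\[
u_n^-=1_{\{t>t_n\}}u,\qquad
u_n^+=u_n^-+\sqrt K\,1_{\{t_n/4<t\le t_n\}}u .
\]
These currents are bounded, and they converge to $u$ as claimed
by~\eqref{e-weakL}. The upper bound above holds for both, with an extra factor
$K$ in the case of $u_n^+$. In particular, $\{0\le\theta\le1\}$ is invariant
for $u_n^-$.

For $u_n^+$, suppose that $\theta\ge2$ on $Z_n=Z\cap\{t>t_n\}$.
Then~\eqref{e-hot} holds for $t>t_n$ as before. It also holds for
$t_n/4<t\le t_n$, where we use $\sigma\le1$ and the factor $\sqrt K$ in the
current. Hence $\{\theta\ge2\text{ on }Z_n\}$ is invariant.

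The resulting solutions vanish for $t<t_n/4$, so the regularity argument shows
that they are strong on all of $J$. Their temperatures are therefore
$\mathcal S(u_n^\pm)$. These differ by at least $1$ on $Z_n$, and
$|Z_n|\to|Z|>0$.\hfill$\square$

\subsection{Direct current: the proof of Theorem~\ref{t-spine}}\label{s-spine}

Write $x=(x_1,x')$ and $\varrho(s)=e^{-1/(4s)}$. The half-width of the
electrode is $\varrho(x_1)^4$. Fix $s_0<1/10$ so small that, for all
$s\le s_0$, the interval $[\varrho(s),s/4]$ contains at least $1/(8s)$ integer
powers of $2$.

\emph{Upper bound.} The slice $\{x_1=s\}$ of the electrode carries the current
$2bs$ per unit length, spread evenly over a segment of length
$2\varrho(s)^4$. Hence $u\in L^1(D)$, and Lemma~\ref{l-spine} in the appendix
shows that $M:=\sup V\le Cb$. In particular $u\in W^{-1,2}_\GD$, and all
potentials are bounded by~\eqref{e-phibound}.

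Since $V$ is superharmonic and $0\le V\le M$, the function $2MV-V^2$ takes
values in $[0,M^2]$ and satisfies $-\Delta(2MV-V^2)\ge2|\nabla V|^2$. The Riesz
decomposition theorem gives
\begin{equation}\label{e-newton}
\sup_{x\in\R^3}\int_{\R^3}\frac{|\nabla V(y)|^2}{|x-y|}\dd y
\le2\pi M^2\le Cb^2 .
\end{equation}
To justify the computation, apply it to mollifications of $V$ and use Fatou's
lemma. Now Lemmas~\ref{l-energy} and~\ref{l-potential}(ii) yield
$\TT\theta\le Cb^2$, where $C$ depends only on a lower bound for
$\sigma(\theta)$. As in \S\ref{s-spot}, we fix an absolute constant $b$ and
obtain $\theta^-$.

\emph{Lower bound.} Let $\theta\ge2$ on $Z_{t_0}$, and fix
$(x,t)\in Z_{t_0}$. Put $s=x_1$. For each integer power $d$ of $2$ in
$[\varrho(s),s/4]$, let
\[
E_d=\{y\in\O:\ s-2d<y_1<s-d,\ |y'|<\varrho(y_1)\}.
\]
These sets are pairwise disjoint. If $y\in E_d$ and $d^2<\tau<2d^2$, then
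\[
y_1>s/2,\qquad|x-y|\le4d,\qquad y_1^2+\tau<(s-d)^2+2d^2\le s^2<t-t_0 .
\]
In particular $(y,t-\tau)\in Z_{t_0}$. We claim that, for almost all such
$\tau$,
\begin{equation}\label{e-slab}
\int_{E_d}H[\theta](y,t-\tau)\dd y\ge cKb^2sd .
\end{equation}

Put $R=\varrho(s)^2=e^{-1/(2s)}$. For $s/2<y_1<s$ we have
$\varrho(y_1)^4\le R^2<R\le\varrho(y_1)$. Let $\chi$ be the hat function on
$[1,2]$ with maximum $1$, and define
\[
\xi(y)=\chi\Bigl(\frac{s-y_1}d\Bigr)\,
\min\Bigl\{1,\frac{\log^+(R/|y'|)}{\log(1/R)}\Bigr\}.
\]
This function vanishes in $\O\setminus E_d$. Its second factor equals $1$ on
the part of the electrode where $s/2<y_1<s$, so $\int_Du\xi\ge bsd/2$. The
Dirichlet integral of the second factor over a half plane is
$\pi/\log(1/R)=2\pi s$. Also $R^2/d^2\le\varrho(s)^2\le2s$. Therefore
\[
\int_\O\sigma(\theta)|\nabla\xi|^2\le\frac CK\Bigl(sd+\frac{R^2}d\Bigr)
\le\frac CK\,sd ,
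\]
and~\eqref{e-slab} follows from~\eqref{e-thomson}.

By~\eqref{e-lower}, $P(\tau,x,y)\ge cd^{-3}$ for $y\in E_d$ and
$d^2<\tau<2d^2$. So each $d$ contributes at least $cKb^2s$ to
$\TT\theta(x,t)$. There are at least $1/(8s)$ values of $d$. Hence
$\TT\theta\ge cKb^2$ on $Z_{t_0}$, with an absolute constant $c$. Fix
$K_0\ge2$ with $cK_0b^2\ge2$.

\emph{Conclusion.} The function $\TT\theta(\cdot,t)$ depends only on the values
of $\theta$ before time $t$. Therefore the nonempty closed convex set
\[
\{\theta\in L^1(Q):\ \theta=\theta^-\text{ for }t\le t_0,\quad
\theta\ge2\text{ on }Z_{t_0}\}
\]
is invariant, and Lemma~\ref{l-fixed} gives a solution in it. If $t_0<t_1$,
then $Z_{t_0}\cap\{t<t_1\}$ has positive measure. On this set the solution for
$t_0$ is at least $2$, while the solution for $t_1$ equals
$\theta^-\le1$.\hfill$\square$

\subsection{Prescribed voltage}\label{s-voltage}

We keep~\eqref{e-data} and $\varepsilon=1$, but
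replace~\eqref{e-5}--\eqref{e-6} by $\varphi=v$ on $\pO\times J$. In
Definition~\ref{d-weak} this means that $\GD=\pO$ and $u=0$, and that the
requirement $\varphi\in L^2(J;W^{1,2}_\GD)$ is imposed on $\varphi-v$ instead.

\begin{theorem}\label{t-voltage}
There are $b>0$ and $K_0$ such that the following holds whenever $1/\sigma$ is
a $K$-switch with $K\ge K_0$.

{\rm(i)} For $v=bU(x/\sqrt t)$ and $T=1/16$ there are two bounded weak
solutions, with $\theta^-\le1$ in $Q$ and $\theta^+\ge2$ in $Z$. Both satisfy
$\|\nabla\varphi^\pm(t)\|_{L^q}\le Ct^{-1/r^*(q)}$ for every $q\in(3,4)$.

{\rm(ii)} There is a time-independent $v\in W^{1,2}\cap L^\infty$ for which the
problem on $(0,1)$ has a continuum of bounded weak solutions.

In both cases the potentials are bounded.
\end{theorem}

\begin{proof}
The potentials are bounded by the maximum principle, and Lemma~\ref{l-fixed}
holds with the same proof. We apply Lemma~\ref{l-energy} to $w=\varphi-v$ and
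$F=-\sigma(\theta)\nabla v$. This gives~\eqref{e-energy} with $\varphi$ and
$\nabla v$ in place of $w$ and $F$. The constants are absolute if
$0\le\theta\le1$, since then $1\le\sigma(\theta)\le2$. Where $\theta\ge2$, we
have $H[\theta]\ge K|\nabla\varphi|^2$.

(i) The field $\nabla v$ satisfies~\eqref{e-F}. The trace of $\varphi$ on the
flat side of $B_{2\sqrt t}(0)$ is $bU(x/\sqrt t)$, which is not constant. The
scaled trace and Poincar\'e inequalities give
$\int_{B_{2\sqrt t}(0)}|\nabla\varphi|^2\ge cb^2\sqrt t$, and
hence~\eqref{e-hot}. The construction and the gradient estimate in
\S\ref{s-spot} now apply, the latter to $\varphi-v$ with odd reflection.

(ii) Let $\chi_0:\R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,s_0]$ and
to $0$ on $[2s_0,\infty)$. Put
\[
v(x)=b\chi_0(x_1)\min\bigl\{1,\bigl(2x_1\log(1/|x'|)-1\bigr)^+\bigr\}.
\]
For $0<x_1<s_0$ we have $v=b$ if $|x'|\le\varrho(x_1)^4$, and $v=0$ if
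$|x'|\ge\varrho(x_1)^2$. Moreover
\[
|\nabla v|^2\le Cb^2\Bigl(1+\frac{x_1^2}{|x'|^2}\,
1_{\{x_1>0,\ \varrho(x_1)^4<|x'|<\varrho(x_1)^2\}}\Bigr),
\]
because $\log(1/|x'|)\le1/x_1\le Cx_1/|x'|$ on the indicated set. On the plane
$\{x_1=s\}$, the second term in the bracket is a radial density of mass
$\pi s$ which vanishes for $|x'|\le\varrho(s)^4$. The mean of
$|x'-y'|^{-1/2}$ over a circle $|y'|=\rho$ is at most $C\rho^{-1/2}$. So
Lemma~\ref{l-spine} gives
$\int_\O|\nabla v(y)|^2|x-y|^{-1}\dd y\le Cb^2$ for all $x$. This
replaces~\eqref{e-newton}, and it shows that $v\in W^{1,2}$.

It remains to prove~\eqref{e-slab}. Fix $y_1\in(s-2d,s-d)$ and write
$\varrho=\varrho(y_1)\le\frac12$. The half annulus
$\varrho^4/2<|y'|<2\varrho^2$ lies in the slice of $E_d$ at $y_1$. Let
$\mathcal E$ be the two-dimensional Dirichlet integral of $\varphi$ over it. In
the conformal coordinates $(\log|y'|,\arg y')$ the half annulus is a rectangle
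of height $\pi$ and length $1/(2y_1)+2\log2$. Consider its two end pieces of
length $\log2$. For almost every $y_1$, the trace of $\varphi$ on their lower
sides is $b$ and $0$, respectively. By Poincar\'e's inequality, the means of
$\varphi$ over these pieces differ from $b$ and $0$ by at most
$C\mathcal E^{1/2}$. They differ from each other by at most
$C(\mathcal E/y_1)^{1/2}$. Thus $\mathcal E\ge cb^2y_1$, and integration over
$y_1$ gives~\eqref{e-slab}. The rest of \S\ref{s-spine} is unchanged.
\end{proof}

\begin{rem}
The heat kernel also satisfies~\eqref{e-upper} and~\eqref{e-lower} if the
Robin condition on $S$ is replaced by $\theta=0$. So Theorem~\ref{t-voltage}
holds, with the same proof, for these mixed Dirichlet--Neumann conditions on
the temperature. They are of the type considered in~\cite{JMP}.
\end{rem}

\section{Non-uniqueness without the isomorphism property}\label{s-rough}

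So far the current was concentrated by the shape of the electrode. In this
section the material concentrates it. We keep $\O$ and~\eqref{e-data}, and we
take $\GD=\overline D$ and $\GN=S$.

\begin{theorem}\label{t-rough}
For every $\lambda\in(0,\frac12]$ there are $b,T>0$ and $K_0$ with the
following property. Let $\sigma$ be a $K$-switch with $K\ge K_0$ and
$\sigma=1$ on $(-\infty,1]$. Then there are a scalar function
$\varepsilon\in L^\infty$ with a positive lower bound and a function
$0\le u_0\in L^\infty(\GN)$ such that the current
\[
u(x,t)=I(t)u_0(x),\qquad I(t)=b\,t^{-\lambda/2},
\]
has two bounded weak solutions which differ on every interval
$(0,T_\bullet)$.
\end{theorem}

Given $p<\infty$, take $\lambda<2/p$. Then $u\in L^p(J;W^{-1,q}_\GD)$ for every
$q$. If $q\in(3,4)$ and $p>2r^*(q)$, all hypotheses of~\cite[Thm.~3.13]{MMR}
hold, except for the isomorphism property of $-\nabla\cdot\varepsilon\nabla$.

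The material consists of nested conducting layers which are separated by
poorly conducting walls. Most of the resistance of each layer lies far from
the origin. A hot spot at the origin therefore cannot reduce the current
through it by much.

\subsection{The coefficient}

Put $\mu=\lambda(1+\lambda)$, $m=(2-\mu)/\mu$ and $z=x_3/|x|\in[0,1]$. Define
\[
\Phi(z)=\frac z{1+mz},\qquad
\varepsilon_0(z)=e^{(2-\mu)z}(1+z)^{\mu-2}(1+mz)^2,
\]
\[
W(z)=(1-z^2)\varepsilon_0\Phi'=e^{(2-\mu)z}(1-z)(1+z)^{\mu-1}.
\]
Logarithmic differentiation gives $W'/W=-\mu z(1+mz)/(1-z^2)$, that is,
$W'=-\mu\varepsilon_0\Phi$. On the half space $\{x_3>0\}$ set
\[
v=|x|^\lambda\Phi(z),\qquad\psi=|x|^{1+\lambda}W(z).
\]
In spherical coordinates we compute
\begin{align*}
\dive(\varepsilon_0\nabla v)&=|x|^{\lambda-2}(\mu\varepsilon_0\Phi+W')=0,\\
\nabla v\cdot\nabla\psi&=|x|^{2\lambda-1}\bigl(\mu\Phi W+(1-z^2)\Phi'W'\bigr)=0,\\
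\frac{\partial(v,\psi)}{\partial(|x|,z)}
&=-(1+\lambda)|x|^2\varepsilon_0|\nabla v|^2 .
\end{align*}
The function $W^\lambda/\Phi^{1+\lambda}$ decreases strictly from $\infty$ to
$0$. Hence $(|x|,z)\mapsto(v,\psi)$ maps $(0,\infty)\times(0,1)$ bijectively
onto $(0,\infty)^2$, and the formula for the Jacobian gives
\begin{equation}\label{e-tube}
\int_{\{1<\psi<2,\ v_1<v<v_2\}}\varepsilon_0|\nabla v|^2\dd x=c_1(v_2-v_1),
\qquad c_1=\frac{2\pi}{1+\lambda},
\end{equation}
for $0\le v_1<v_2$. Since $\Phi$ and $W$ have no common zero, any set on which
$v$ and $\psi$ are bounded is itself bounded.

Let $\delta\in(0,1)$, to be chosen later. For $k\in\mathbb Z$, let
$e_\delta=1$ on $[4^k,2\cdot4^k)$ and $e_\delta=\delta$ on
$[2\cdot4^k,4^{k+1})$. We define
\[
\varepsilon=e_\delta(\psi)\,\varepsilon_0(z),\qquad
u_0=\lambda\varepsilon\Phi\quad\text{on }S .
\]
Then $v\in W^{1,2}_\GD$, and
\begin{equation}\label{e-v}
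\int_\O\varepsilon\nabla v\cdot\nabla\xi=\int_Su_0\xi\dd\omega
\qquad\text{for all }\xi\in W^{1,2}_\GD .
\end{equation}
Indeed, for a smooth function in place of $e_\delta$ this follows from the
first two identities above. The level sets of $\psi$ are null sets in $\O$ and
in $S$, so bounded approximation of $e_\delta$ gives~\eqref{e-v}.

Let $Y=\{1<\psi<2,\ 0<v<1\}$, and fix $L\ge1$ with $Y\subset\{|x|<L\}$. We need
a test function which agrees with $v$ on $Y$ and has little energy elsewhere.
Let $f$ be continuous, equal to $1$ on $[1,2]$, zero outside $[\frac12,4]$,
and affine on the two remaining intervals. For $N\ge1$, let $g(s)=s$ on
$[0,1]$ and $g(s)=(1-(s-1)/N)^+$ for $s\ge1$. The function
$\xi_N=f(\psi)g(v)$ is Lipschitz, has bounded support, vanishes for $x_3=0$,
and equals $v$ on $Y$. On its support, $e_\delta(\psi)=\delta$ almost
everywhere outside $\{1<\psi<2\}$. So~\eqref{e-tube} yields
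\begin{equation}\label{e-test}
\int_Y\varepsilon|\nabla v|^2=c_1,\qquad
\int_{\{x_3>0\}\setminus Y}\varepsilon|\nabla\xi_N|^2\le\frac{c_1}N+C_N\delta,
\end{equation}
where $C_N$ depends only on $N$ and $\lambda$.

\subsection{The two solutions: the proof of Theorem~\ref{t-rough}}

Let $T=1/(4L^2)$ and $\sigma_0=\inf\sigma$. Until the last step, the constants
$c$ and $C$ depend only on $\lambda$. The parameters are chosen in the order
$b$, $K_0$, $M$, $N$, $\delta$, and only the last three depend on $\sigma_0$.

\emph{The cold solution.} The function $H_0=I^2\varepsilon|\nabla v|^2$
satisfies $H_0\le CI^2|x|^{2\lambda-2}$. Therefore, for measurable
$A\subset\O$,
\begin{equation}\label{e-H0}
\int_AH_0\le CI^2|A|^{(1+2\lambda)/3}.
\end{equation}
In particular $\int_{B_s(x)}H_0\le Cb^2s(s/\sqrt t)^{2\lambda}$.
Lemma~\ref{l-potential}(i) with $\gamma=\lambda$ gives $\PP H_0\le Cb^2$. Fix
$b$ so that $\PP H_0\le\frac14$. By~\eqref{e-v}, and since $\sigma=1$ on
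$(-\infty,1]$, the pair $(\PP H_0,Iv)$ is a bounded weak solution.

\emph{The invariant set.} Put $Z_L=\{(x,t)\in Q:|x|<L\sqrt t\}$ and
\[
\CC=\Bigl\{\theta\in L^1(Q):\ \theta\ge2\text{ on }Z_L,\quad
\int_\O\bigl(\theta(t)-\tfrac12\bigr)^+\le Mt^{3/2}\text{ for a.e.\ }t\Bigr\}.
\]
This set is closed and convex, and it contains $2\cdot1_{Z_L}$ if $M$ is large.
Let $\theta\in\CC$, let $\varphi$ be its potential, and write $\sigma$ for
$\sigma(\theta)$. The set $A_t=\{x:\theta(x,t)>1\}$ has measure at most
$2Mt^{3/2}$, and $\sigma=1$ outside $A_t$.

Let $j=\sigma\nabla\varphi-I\nabla v$. By~\eqref{e-pot} and~\eqref{e-v},
\begin{equation}\label{e-j}
\int_\O\varepsilon j\cdot\nabla\xi=0\qquad\text{for all }\xi\in W^{1,2}_\GD .
\end{equation}
We take $\xi=\varphi-Iv$, whose gradient is
$j/\sigma+(1/\sigma-1)I\nabla v$. The Cauchy--Schwarz inequality
and~\eqref{e-H0} give
\begin{equation}\label{e-jbound}
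\int_\O\frac{\varepsilon|j|^2}\sigma\le\frac1{\sigma_0}\int_{A_t}H_0
\le\frac C{\sigma_0}M^{(1+2\lambda)/3}\,I^2\,t^{1/2+\lambda}.
\end{equation}

\emph{The hot region stays small.} Since
$H[\theta]=\varepsilon|I\nabla v+j|^2/\sigma$, we have
\[
H[\theta]\le2H_0+h,\qquad
h=\frac2{\sigma_0}1_{A_t}H_0+\frac{2\varepsilon|j|^2}\sigma .
\]
As $2\PP H_0\le\frac12$, this implies $(\TT\theta-\frac12)^+\le\PP h$.
Using~\eqref{e-jbound} and $I^2t^{1/2+\lambda}=b^2\sqrt t$, we find
\[
\int_\O\bigl(\TT\theta(t)-\tfrac12\bigr)^+\le C\int_0^t\!\int_\O h
\le\frac C{\sigma_0}M^{(1+2\lambda)/3}\,t^{3/2}.
\]
The exponent of $M$ is less than $1$. We fix $M$, depending only on $\lambda$
and $\sigma_0$, so large that $\CC\neq\emptyset$ and the right side is at most
$Mt^{3/2}$.

\emph{The hot region stays hot.} Given $t$, choose
$\rho\in(\sqrt t/4,\sqrt t]$ such that $\rho^{1+\lambda}$ is an integer power
of $4$. Then $\varepsilon(\rho x)=\varepsilon(x)$. By~\eqref{e-jbound} and
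$\sigma\le1$, we have $\int_\O\varepsilon|j|^2\le M_1I^2\rho^{1+2\lambda}$,
where $M_1$ depends only on $\lambda$ and $\sigma_0$. We insert
$\xi(x)=\rho^\lambda\xi_N(x/\rho)$ in~\eqref{e-j}. This function equals $v$ on
$\rho Y$, so~\eqref{e-test} gives
\[
\Bigl|\int_{\rho Y}\varepsilon j\cdot\nabla v\Bigr|
=\Bigl|\int_{\O\setminus\rho Y}\varepsilon j\cdot\nabla\xi\Bigr|
\le I\rho^{1+2\lambda}M_1^{1/2}\Bigl(\frac{c_1}N+C_N\delta\Bigr)^{1/2}.
\]
We fix first $N$ and then $\delta$, both independent of $t$ and $\theta$, so
that the right side is at most $\frac12c_1I\rho^{1+2\lambda}$. Since
$\sigma\le1/K$ on $\rho Y\subset B_{L\sqrt t}(0)$, it follows that
\[
\tfrac12c_1I\rho^{1+2\lambda}
\le\int_{\rho Y}\varepsilon\sigma\nabla\varphi\cdot\nabla v
\le\Bigl(\int_{\rho Y}H[\theta]\Bigr)^{1/2}
\Bigl(\frac{c_1\rho^{1+2\lambda}}K\Bigr)^{1/2}.
\]
Hence
\[
\int_{B_{L\sqrt t}(0)}H[\theta]\ge\tfrac14c_1KI^2\rho^{1+2\lambda}
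\ge cKb^2\sqrt t .
\]
Lemma~\ref{l-potential}(iii) gives $\TT\theta\ge cKb^2$ on $Z_L$. This $c$
depends only on $\lambda$, and $K_0\ge2$ is chosen with $cK_0b^2\ge2$. We have
shown that $\TT(\CC)\subset\CC$.

\emph{Boundedness.} From now on the constants may depend on all parameters. We
apply Lemma~\ref{l-energy} to $w=\varphi-Iv$, with $a=\sigma\varepsilon$ and
$F=(1-\sigma)I\varepsilon\nabla v$, and we take $\gamma\le\lambda$. The field
$F$ vanishes outside $A_t$, and
\[
|y|^{2\lambda-2}|x-y|^{-1-\gamma}
\le|y|^{2\lambda-\gamma-3}+|x-y|^{2\lambda-\gamma-3}.
\]
Therefore
\[
\int_{B_s(x)}|\nabla w|^2\le CI^2s^{1+\gamma}|A_t|^{(2\lambda-\gamma)/3}
\le Cs\,(s/\sqrt t)^\gamma .
\]
Since $H[\theta]\le2H_0+C|\nabla w|^2$, Lemma~\ref{l-potential}(i) shows that
$\TT\theta$ is bounded. Lemma~\ref{l-fixed} now gives a bounded weak solution
with temperature in $\CC$. On $Z_L$ this temperature is at least $2$, whereas
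that of the cold solution is at most $\frac14$.\hfill$\square$

\appendix

\section{The potential of a spine}

The following is a variant of Lebesgue's computation. As before,
$\varrho(s)=e^{-1/(4s)}$.

\begin{lemma}\label{l-spine}
Let $(\mu_s)_{0<s<1}$ be a measurable family of nonnegative measures on $\R^2$
such that, for all $s$ and all $x'\in\R^2$,
\[
\mu_s(\R^2)\le As,\qquad
\int|x'-y'|^{-1/2}\dd\mu_s(y')\le As\,\varrho(s)^{-2}.
\]
Then, for all $x\in\R^3$,
\[
\int_0^1\!\int\frac{\dd\mu_s(y')}{|x-(s,y')|}\dd s\le20A .
\]
\end{lemma}

\begin{proof}
The distance $|x-(s,y')|$ is at least $|x_1-s|$, and also at least
$|x_1-s|^{1/2}|x'-y'|^{1/2}$. So the inner integral is at most
\[
As\min\bigl\{|x_1-s|^{-1},\ |x_1-s|^{-1/2}e^{1/(2s)}\bigr\}.
\]
The values of $s$ with $|x_1-s|\ge s/2$ contribute at most $2A$. For the
remaining values we have $0<x_1<\frac32$, $\frac23x_1<s<2x_1$ and
$|x_1-s|<1$. With $d=e^{-3/(2x_1)}$, this gives $e^{1/(2s)}\le d^{-1/2}$.
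These values of $s$ therefore contribute at most
\[
4Ax_1\Bigl(\int_0^d\frac{\dd\rho}{\sqrt{\rho d}}
+\int_d^1\frac{\dd\rho}\rho\Bigr)
=4Ax_1\Bigl(2+\frac3{2x_1}\Bigr)\le18A .
\]
\end{proof}

\end{document}
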